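# An elementary proof of the uniform consistency of quantile regression trees

Claude

*Autonomous unpublished manuscript*

A short proof is given of the theorem of Chaudhuri and Loh (2002) on piecewise polynomial quantile regression over data-dependent polyhedral partitions, under their four conditions on approximation error, cell counts, design and conditional density. In each cell, the observations are sorted according to whether they fall below, inside or above a narrow band between two conditional quantiles. The triangle inequality then bounds the error of every minimizer directly, and the only concentration result needed is Hoeffding's inequality for weighted sums of indicators. The proof uses no linear programming theory, no localization or covering of the parameter space, and no analysis of the expected loss. It gives uniform convergence of the fitted function, and of its derivatives of any given order up to the fitted degree when the true derivatives of that order are uniformly continuous. An example shows that this continuity, which the original statement leaves implicit, cannot be omitted.

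*Keywords:* derivative estimate; Hoeffding's inequality; piecewise polynomial estimates; quantile regression; recursive partitioning; uniform consistency

## 1. Introduction

Fix $0<\alpha<1$, and let $g_\alpha(\mathbf x)$ be the $\alpha$th quantile of a response $Y$ when the covariate vector $\mathbf X$ equals $\mathbf x$. A quantile regression tree estimates $g_\alpha$ by dividing the covariate space into cells with the help of the data, and fitting a polynomial in each cell by the method of Koenker and Bassett (1978). Chaudhuri and Loh (2002, Theorem 1) gave four conditions for the uniform consistency of these polynomials and their derivatives. Their result covers the median trees of Breiman *et al*. (1984) – see also Chaudhuri (2000). It makes no reference to a splitting rule. The cells may depend on the responses and need not shrink or be of comparable size, and the covariates need not have a density.

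There are two difficulties: the cells are random, and the estimate has no closed form. Chaudhuri and Loh meet the first with a counting result of Vapnik and Chervonenkis (1971). For the second, they describe the basic solutions of the underlying linear program, take a union bound over all interpolating subsets of the data, and bound the expected score from below at all distant parameter values.

We know of no other proof of the theorem in this generality, but the usual route to results of this kind is through convexity – see Pollard (1991), Hjort and Pollard (1993) and Knight (1998). One restricts the parameter to a small sphere, bounds the expected loss from below there, and controls the centred loss over the sphere. When many local fits must be handled together, the last step is normally done with a covering argument or a maximal inequality. Guerre and Sabbah (2012) and Lee *et al*. (2015) give uniform results for kernel weighted local polynomials. Cattaneo *et al*. (2024) give a much finer theory for partitioning-based estimates, assuming shrinking quasi-uniform cells and a covariate density bounded away from zero.

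Our aim is a proof that keeps the counting of cells and needs none of the other steps of either route. It rests on two observations. Firstly, score an observation $-1$, $0$ or $1$ according as it lies below, between or above its conditional quantiles of orders $\alpha-p$ and $\alpha+p$. Whatever the conditional density, this score has mean exactly $1-2\alpha$, and it vanishes with probability exactly $2p$. Secondly, the triangle inequality and the bound $|z_i|\ge z_i^2/\max_j|z_j|$ give a lower bound for the loss in which the responses enter only through sums of indicators against polynomials. These sums are linear in the polynomial, so it is enough to control them on a basis.

Several ingredients come from earlier work. The separate treatment of small and large residuals by the triangle inequality is familiar in $L_1$ regression with outliers – see Karmalkar and Price (2018). Keeping the signs of the large residuals is the dual certificate device of Candès and Tao (2005). Tsakonas *et al*. (2014) and d'Orsi *et al*. (2020) obtain curvature for the Huber loss from the observations with small errors. Conditioning on the covariates and counting cells is taken from Chaudhuri and Loh (2002), and Bettinger *et al*. (2026, Theorem 2) give a bound like our Proposition 1 for cell averages. We have not seen the two observations above used to analyse a regression quantile.

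One point in the original statement needs care. It asks only that $g_\alpha$ be $m$ times differentiable, where $m$ is the fitted degree, and its proof ends with convergence of the fitted coefficients. We prove that convergence, and the uniform consistency of the fitted function, under exactly the original assumptions. For derivatives the statement is false if read literally. We determine exactly when it holds, and show that uniform continuity of the derivatives of the order being estimated is enough.

Section 2 states the conditions and the theorem, and Section 3 presents the counterexample to the literal reading. The theorem is proved in Appendix A, and the calculations for the example are in Appendix B.

## 2. Description and large-sample behaviour of the estimates

Let $(Y_1,\mathbf X_1),\dots,(Y_n,\mathbf X_n)$ be independent, with $Y_i$ real, $\mathbf X_i\in\mathbb R^d$, and a common conditional distribution function $F(y|\mathbf x)$. The function $g_\alpha$ is $m$ times differentiable on a fixed set $C\subseteq\mathbb R^d$, where $m\ge0$. Let $T_n$ be a partition of $C$, depending on the data in any way, whose cells are polyhedrons with at most $M$ faces. That is, each cell is an intersection of at most $M$ open or closed half-spaces, with $M$ fixed. For a cell $t$, write $\delta(t)>0$ for its diameter, $N_t$ for the number of $\mathbf X_i$ in it, and $\overline{\mathbf X}_t$ for their mean.

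We use the standard multi-index symbols $\mathbf u!$, $\mathbf x^{\mathbf u}$ and $D^{\mathbf u}$, and put $[\mathbf u]=u_1+\dots+u_d$. The set $U=\{\mathbf u:[\mathbf u]\le m\}$ has $s$ elements, and $\mathcal P_k$ is the space of polynomials of degree at most $k$. Let $P_t\in\mathcal P_m$ be the Taylor polynomial of $g_\alpha$ at $\overline{\mathbf X}_t$, and put

$$r_t=g_\alpha-P_t,\qquad R_t=\sup_{\mathbf x\in t}|r_t(\mathbf x)|.$$

For $\mathbf X_i\in t$, the vector $\boldsymbol\Gamma_i$ has components $(\mathbf u!)^{-1}\delta(t)^{-[\mathbf u]}(\mathbf X_i-\overline{\mathbf X}_t)^{\mathbf u}$, $\mathbf u\in U$. The smallest eigenvalue of $N_t^{-1}\sum_{\mathbf X_i\in t}\boldsymbol\Gamma_i\boldsymbol\Gamma_i^{\mathrm T}$ is denoted by $\lambda_t$. The estimate of $g_\alpha$ on $t$ is any solution $\hat P_t$ of

$$\min_{Q\in\mathcal P_m}\ \sum_{\mathbf X_i\in t}\rho\{Y_i-Q(\mathbf X_i)\},\qquad \rho(y)=|y|+(2\alpha-1)y.\tag{1}$$

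The following are the conditions of Chaudhuri and Loh (2002). All limits are taken as $n\to\infty$.

**Condition 1.** $\max_{t\in T_n}\delta(t)^{-m}R_t\to0$ *in probability.*

**Condition 2.** *With* $N_n=\min_{t\in T_n}\delta(t)^{2m}N_t$, *we have* $\log n/N_n\to0$ *in probability.*

**Condition 3.** *With* $\lambda_n=\min_{t\in T_n}\lambda_t$, *the sequence* $1/\lambda_n$ *is bounded in probability.*

**Condition 4.** *For* $\mathbf x\in C$, $F(\cdot|\mathbf x)$ *has a density* $f(\cdot|\mathbf x)$. *There are positive constants* $a$, $b$ *and* $\epsilon$ *such that* $a\le f(y|\mathbf x)\le b$ *whenever* $\mathbf x\in C$ *and* $|y-g_\alpha(\mathbf x)|<\epsilon$.

When $m\ge1$, these conditions force $C$ to be bounded. Indeed, with probability tending to one there are at most $n$ cells, since none is empty of data, and each has finite diameter, since otherwise $\lambda_t=0$. When $m=0$, the diameter appears only as $\delta(t)^0=1$. In both cases $\delta(t)^j$ is bounded by a constant for $0\le j\le m$.

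**Theorem 1.** *Problem* (1) *has a solution in every cell. Suppose that Conditions 1–4 hold, and let the* $\hat P_t$ *be any solutions. Then, for every* $\mathbf u\in U$,

$$\max_{t\in T_n}\sup_{\mathbf x\in t}\ \delta(t)^{[\mathbf u]-m}\,|D^{\mathbf u}\hat P_t(\mathbf x)-D^{\mathbf u}P_t(\mathbf x)|\to0\quad\text{in probability.}\tag{2}$$

*Further,*

$$\max_{t\in T_n}\sup_{\mathbf x\in t}|D^{\mathbf u}\hat P_t(\mathbf x)-D^{\mathbf u}g_\alpha(\mathbf x)|\to0\quad\text{in probability}\tag{3}$$

*if and only if* $\max_{t\in T_n}\sup_{\mathbf x\in t}|D^{\mathbf u}r_t(\mathbf x)|\to0$ *in probability. This is so for* $\mathbf u=\mathbf 0$, *and for every* $\mathbf u\in U$ *such that the partial derivatives of* $g_\alpha$ *of order* $[\mathbf u]$ *are uniformly continuous on* $C$.

Assertion (3) is the conclusion of Chaudhuri and Loh, here for all solutions rather than for some. Assertion (2), at $\mathbf x=\overline{\mathbf X}_t$, is the convergence of scaled coefficients with which their proof ends. If $C$ is compact, derivatives of order less than $m$ are automatically uniformly continuous. In that case (3) holds for $[\mathbf u]<m$ with nothing added, and for all $\mathbf u\in U$ if $g_\alpha$ is $m$ times continuously differentiable. The proof also yields an explicit finite-sample bound, given in Proposition 2.

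## 3. Example: A quantile function with an oscillating derivative

Take $d=m=1$, $\alpha=1/2$ and $C=[0,1]$. Let the $X_i$ be independent and uniform on $C$, and let $Y_i=g(X_i)+Z_i$. Here the $Z_i$ are standard normal, independent of each other and of the covariates, and

$$g(x)=x^2\sin(1/x),\qquad g(0)=0.$$

The conditional median $g$ is differentiable everywhere. Put $x_n=1/\{(\lceil n^{1/10}\rceil+\tfrac12)\pi\}$. The partition consists of $t_0=[0,2x_n]$ and $\lceil x_n^{-3}\rceil$ intervals of equal length that make up $(2x_n,1]$.

Conditions 1–4 all hold, as is checked in Appendix B. However, $g'\{1/(j\pi)\}=(-1)^{j+1}$, so $g'$ takes both of the values $1$ and $-1$ in $t_0$. The fitted line has a single slope there. Hence the maximum in (3) for the first derivative is at least $1$ for every $n$, and differentiability alone is not enough. The same example on $C=(0,1]$ shows that continuity of the derivative is not enough either, if it is not uniform.

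## Appendix A. Proof of Theorem 1

We first record two standard facts and fix some notation.

(a) If the $Z_i$ are independent and $Z_i$ takes values in an interval of length $\ell_i$, then $|\sum(Z_i-\mathrm EZ_i)|>\tau$ with probability at most $2\exp(-2\tau^2/\sum\ell_i^2)$ (Hoeffding 1963, Theorem 2).

(b) Half-spaces, open or closed, pick out at most $(n+1)^{d+1}$ different subsets from $n$ points of $\mathbb R^d$ (Vapnik and Chervonenkis 1971; Devroye *et al*. 1996, Chapter 13). Consequently, polyhedrons with at most $M$ faces pick out at most $(n+1)^{M(d+1)}$ subsets.

Write $\operatorname{ave}_t$ for the average over the indices $i$ with $\mathbf X_i\in t$, and let $\|q\|_t^2=\operatorname{ave}_t q(\mathbf X_i)^2$. When $\lambda_t>0$, put $\kappa_t=(s/\lambda_t)^{1/2}$. Then

$$\delta(t)^{[\mathbf u]}\,|D^{\mathbf u}q(\mathbf x)|\le\kappa_t\|q\|_t\qquad(q\in\mathcal P_m,\ \mathbf x\in t,\ \mathbf u\in U).\tag{4}$$

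To see this, write $q(\mathbf x)=\sum_{\mathbf v\in U}\Delta_{\mathbf v}(\mathbf v!)^{-1}\{(\mathbf x-\overline{\mathbf X}_t)/\delta(t)\}^{\mathbf v}$. The convex set $t$ contains $\overline{\mathbf X}_t$, so the coordinates of $(\mathbf x-\overline{\mathbf X}_t)/\delta(t)$ lie in $[-1,1]$. The left side of (4) is therefore at most $\sum|\Delta_{\mathbf v}|\le s^{1/2}|\boldsymbol\Delta|$, while $\|q\|_t^2=\operatorname{ave}_t(\boldsymbol\Gamma_i^{\mathrm T}\boldsymbol\Delta)^2\ge\lambda_t|\boldsymbol\Delta|^2$. Taking $q=1$ in (4) shows that $\kappa_t\ge1$.

Condition 4 is assumed from now on, and $n\ge2$. For $\mathbf X_i\in C$, define

$$\zeta_i(\beta)=\mathbf 1\{F(Y_i|\mathbf X_i)\le\beta\}-\beta.$$

Let $B_n$ be the set of numbers in $(0,1)$ of the form $\alpha+j/n$ with $j$ an integer. It has at most $n$ elements.

**Proposition 1.** *There is a constant* $c\ge1$, *depending only on* $d$, $m$ *and* $M$, *such that the following event has probability at least* $1-2/n$. *For every polyhedron* $t\subseteq C$ *with at most* $M$ *faces and* $N_t\ge1$, *every* $\beta\in B_n$ *and every* $q\in\mathcal P_{2m}$,

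$$|\operatorname{ave}_t\zeta_i(\beta)q(\mathbf X_i)|\le\gamma_t\|q\|_t,\qquad\text{where }\gamma_t=c(\log n/N_t)^{1/2}.\tag{5}$$

**Proof.** Condition on the covariates. The variables $F(Y_i|\mathbf X_i)$ are then independent and uniform on $(0,1)$, so the $\zeta_i(\beta)$ are independent with mean zero. Inequality (5) involves $t$ only through $I=\{i:\mathbf X_i\in t\}$, and by (b) there are at most $(n+1)^{M(d+1)}$ such sets. For each $I$, fix an orthonormal basis of the space $\{(q(\mathbf X_i))_{i\in I}:q\in\mathcal P_{2m}\}$. It has at most $K=\dim\mathcal P_{2m}$ elements.

By (a), a given basis vector $\mathbf v$ and a given $\beta$ satisfy $|\sum_{i\in I}v_i\zeta_i(\beta)|>\tau$ with probability at most $2e^{-2\tau^2}$. Choose $\tau$ so that $e^{2\tau^2}=Kn^2(n+1)^{M(d+1)}$. With probability at least $1-2/n$, this happens for no $I$, $\mathbf v$ and $\beta\in B_n$. The projection of $(\zeta_i(\beta))_{i\in I}$ on the space then has length at most $\tau K^{1/2}\le c(\log n)^{1/2}$, and (5) follows from the Cauchy–Schwarz inequality. □

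The next proposition is the main step, and it is deterministic.

**Proposition 2.** *Let* $t$ *be a cell with* $\lambda_t>0$ *for which* (5) *holds for all* $\beta\in B_n$ *and* $q\in\mathcal P_{2m}$. *If*

$$\eta_t=bR_t+5\kappa_t\gamma_t$$

*is less than* $a\epsilon$, *then every solution of* (1) *satisfies* $\|\hat P_t-P_t\|_t\le10\kappa_t\eta_t/a$.

**Proof.** We drop the subscript $t$. Since $\kappa\gamma\ge1/n$, there is a multiple $p$ of $1/n$ with $bR+4\kappa\gamma<p\le\eta$. By Condition 4,

$$a|y-g_\alpha(\mathbf X_i)|\le|F(y|\mathbf X_i)-\alpha|\le b|y-g_\alpha(\mathbf X_i)|\qquad\text{if }|y-g_\alpha(\mathbf X_i)|\le\epsilon.$$

As $p<a\epsilon$, the lower bound shows that $\alpha\pm p\in B_n$, and that the interval

$$J_i=\{y:\alpha-p<F(y|\mathbf X_i)\le\alpha+p\}$$

lies within $p/a$ of $g_\alpha(\mathbf X_i)$. As $R<p/b<\epsilon$, the upper bound shows that $J_i$ contains $P(\mathbf X_i)$.

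Let $\sigma_i$ be $-1$, $0$ or $1$ according as $Y_i$ is below, in or above $J_i$, and let $w_i=\mathbf 1\{Y_i\in J_i\}$. Then

$$\sigma_i+2\alpha-1=-\zeta_i(\alpha+p)-\zeta_i(\alpha-p),\qquad w_i-2p=\zeta_i(\alpha+p)-\zeta_i(\alpha-p).\tag{6}$$

Put $e_i=Y_i-P(\mathbf X_i)$. If $Y_i\notin J_i$, then $|e_i|=\sigma_ie_i$, so that $|e_i-z|-|e_i|\ge-\sigma_iz$ for all $z$. If $Y_i\in J_i$, then $|e_i|\le2p/a$, so that $|e_i-z|-|e_i|\ge|z|-4p/a$. In both cases,

$$\rho(e_i-z)-\rho(e_i)\ge-(\sigma_i+2\alpha-1)z+w_i|z|-(4p/a)w_i.\tag{7}$$

Now take $q=\hat P-P$, $z_i=q(\mathbf X_i)$ and $\nu=\|q\|$. We may suppose that $\nu>0$. By (4), $|z_i|\le\kappa\nu$, and hence $\|q^2\|\le\kappa\nu^2$. Using (6), and applying (5) to the polynomials $q$, $q^2$ and $1$ in turn, we obtain

$$\begin{aligned}
\operatorname{ave}\,(\sigma_i+2\alpha-1)z_i&\le2\gamma\nu,\\
\operatorname{ave}\,w_i|z_i|\ \ge\ (\kappa\nu)^{-1}\operatorname{ave}\,w_iz_i^2&\ge2p\nu/\kappa-2\gamma\nu,\\
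\operatorname{ave}\,w_i&\le2p+2\gamma.
\end{aligned}$$

Since $\hat P$ solves (1), the left side of (7) with $z=z_i$ has a non-positive average. Recalling that $4\gamma\le p/\kappa\le p$, we find that

$$0\ge(2p/\kappa-4\gamma)\nu-(4p/a)(2p+2\gamma)\ge p\nu/\kappa-10p^2/a.$$

Thus $\nu\le10\kappa p/a\le10\kappa\eta/a$. □

These two propositions give (2). The remaining one, an interpolation inequality of Landau–Kolmogorov type, concerns only the Taylor remainder and supplies the passage from (2) to (3). Let $\omega_k(h)$ be the supremum of $|D^{\mathbf v}g_\alpha(\mathbf x)-D^{\mathbf v}g_\alpha(\mathbf y)|$ over $[\mathbf v]=k$ and $\mathbf x,\mathbf y\in C$ with $|\mathbf x-\mathbf y|\le h$.

**Proposition 3.** *If* $\lambda_t>0$, $1\le k=[\mathbf u]\le m$ *and* $0<\theta\le1$, *then, with* $h=\theta\delta(t)$,

$$\sup_{\mathbf x\in t}|D^{\mathbf u}r_t(\mathbf x)|\le\kappa_t\{h^{-k}R_t+d^k\omega_k(h)\}.$$

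**Proof.** Fix $\mathbf x\in t$. Let $G$ be the Taylor polynomial of $g_\alpha$ of order $k$ at $\mathbf x$, and define $q\in\mathcal P_m$ by

$$q(\mathbf y)=(G-P_t)\{\mathbf x+\theta(\mathbf y-\mathbf x)\}.$$

For $\mathbf y\in t$, the point $\mathbf x+\theta(\mathbf y-\mathbf x)$ lies in $t$ and within $h$ of $\mathbf x$. At that point $|g_\alpha-P_t|\le R_t$, and $|G-g_\alpha|\le(dh)^k\omega_k(h)$ by Taylor's theorem. Hence $\|q\|_t\le R_t+(dh)^k\omega_k(h)$. Since $D^{\mathbf u}q(\mathbf x)=\theta^kD^{\mathbf u}r_t(\mathbf x)$, the result follows from (4). □

**Proof of Theorem 1.** We have $\rho(y)\ge2\min(\alpha,1-\alpha)|y|$. The sum in (1) is therefore a continuous function of the vector of fitted values that tends to infinity with the length of that vector. These vectors form a finite-dimensional linear space, so the minimum is attained.

By Conditions 1–3,

$$\max_{t\in T_n}\delta(t)^{-m}\eta_t\le b\max_{t\in T_n}\delta(t)^{-m}R_t+5c\left(\frac{s\log n}{\lambda_nN_n}\right)^{1/2}\to0$$

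in probability. As $\delta(t)^m$ is bounded, $\max_t\eta_t\to0$ in probability as well. By Proposition 1, the hypotheses of Proposition 2 then hold in all cells at once with probability tending to one. On that event, (4) shows that the maximum in (2) is at most

$$\frac{10s}{a\lambda_n}\max_{t\in T_n}\delta(t)^{-m}\eta_t,$$

which proves (2).

Since $\delta(t)^{m-[\mathbf u]}$ is bounded and $\hat P_t-g_\alpha=(\hat P_t-P_t)-r_t$, it follows that (3) is equivalent to the stated condition on $D^{\mathbf u}r_t$. For $\mathbf u=\mathbf 0$, that condition is a consequence of Condition 1. For $k=[\mathbf u]\ge1$, let $L$ be the diameter of $C$. Proposition 3 gives

$$\max_{t\in T_n}\sup_{\mathbf x\in t}|D^{\mathbf u}r_t(\mathbf x)|\le\left(\frac{s}{\lambda_n}\right)^{1/2}\left\{\theta^{-k}L^{m-k}\max_{t\in T_n}\delta(t)^{-m}R_t+d^k\omega_k(\theta L)\right\}.$$

The first factor is bounded in probability. For fixed $\theta$, the first term in braces tends to zero in probability. If the derivatives of order $k$ are uniformly continuous, the second term tends to zero with $\theta$. Letting $n\to\infty$ and then $\theta\to0$ completes the proof. □

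## Appendix B. Calculations for the example

Condition 4 is clear. Since $x_n$ is of exact order $n^{-1/10}$, there are $O(n^{3/10})$ cells, each of length at least a constant times $n^{-3/10}$.

Let $W_i$ be the position of $X_i$ in its cell, rescaled to $[0,1]$. For $j=0,1,2$, the quantity $\{n\delta(t)\}^{-1}\sum_{X_i\in t}W_i^j$ has mean $1/(j+1)$ and variance $O(n^{-7/10})$. By Chebyshev's inequality and a union bound, these quantities converge in probability to their means, uniformly over the cells. It follows that $N_n$ is of exact order $n^{1/10}$ in probability, which gives Condition 2. The matrix defining $\lambda_t$ is diagonal, and its entries are $1$ and the empirical variance of the $W_i$ in $t$. Thus $\lambda_n\to1/12$ in probability, which gives Condition 3.

For Condition 1, note that on $(0,1]$,

$$g'(x)=2x\sin(1/x)-\cos(1/x),\qquad|g''(x)|\le5x^{-2}.$$

In the cells other than $t_0$, Taylor's theorem gives $R_t/\delta(t)=O\{x_n^{-2}\delta(t)\}=O(x_n)$ uniformly. In $t_0$, we have $\overline X_{t_0}-x_n=O_P\{(x_n/n)^{1/2}\}=o_P(x_n^2)$. Since $|g'(x_n)|=2x_n$, the bound on $g''$ shows that $g'(\overline X_{t_0})\to0$ in probability. Finally, $|g|\le4x_n^2$ on $t_0$, so that

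$$R_{t_0}/\delta(t_0)\le4x_n+|g'(\overline X_{t_0})|\to0$$

in probability.
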